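\documentclass[12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Reg}{\operatorname{Net-Reg}}
\newcommand{\CCV}{\operatorname{Net-CCV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\textbf{The Price of an Unknown Horizon in Distributed Constrained Online Nonconvex Optimization: Tight Bounds for I.I.D. Losses under a Growth Condition}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far the $\mathcal{O}(\sqrt T)$ bound on first-order network regret in distributed constrained online nonconvex optimization can be reduced when the losses are i.i.d.\ and their mean gradient satisfies a quadratic growth condition around a feasible point. If that point lies inside a feasible segment along which the gradient is noisy, then no algorithm keeps both the expected regret and the expected cumulative constraint violation at $o(T^{1/3})$ without knowing the horizon $T$. This holds on every such instance, even with perfect communication and a known distribution. We propose an algorithm that broadcasts one bit per iteration over a uniformly jointly strongly connected graph. With a large enough penalty parameter it attains $\mathcal{O}(T^{1/3})$ for both metrics, and on arbitrary loss sequences it retains $\mathcal{O}(\sqrt T)$ regret and $\mathcal{O}(\sqrt T\log T)$ violation. Suppose further that the point is interior to the feasible set and that the growth condition does not involve the constraints. Then knowing $T$ reduces the optimal regret to $\Theta(\log T)$, so no doubling trick exists for this metric. For independent agents that transmit in $\mathcal{O}(T^\theta)$ iterations, $0<\theta\le1/3$, the optimal order without knowing $T$ is $T^{(1-\theta)/2}$. The results extend, with other exponents, to two-sided growth of any order $q>2$.
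\end{abstract}

\section{Introduction}
In distributed online optimization, the agents of a network repeatedly select decisions before their private loss functions are revealed. The authors of \cite{Yan} establish $\mathcal{O}(\sqrt T)$ regret for convex losses and $\mathcal{O}(\log T)$ regret for strongly convex losses. The same orders are attainable with compressed communication \cite{Tu}, and the worst-case effect of the compressor is characterized in \cite{Yang1,Yang2}. For time-varying inequality constraints, the authors of \cite{Yi} reduce the cumulative constraint violation under Slater's condition. For a single learner, the authors of \cite{Sinha} obtain $\mathcal{O}(\sqrt T)$ regret and $\mathcal{O}(\sqrt T\log T)$ violation without that condition.

For nonconvex losses, the authors of \cite{Lu} replace differences of loss values by the residual of the first-order optimality condition. The authors of \cite{Zhang} adapt this metric to networks with time-varying constraints and compressed communication. Their best regret bound is $\mathcal{O}(\sqrt T)$. It comes with $\mathcal{O}(T^{3/4})$ violation, or $\mathcal{O}(\sqrt T)$ under Slater's condition. Since linear losses are allowed, $\sqrt T$ is the optimal worst-case regret. However, the sensor localization problem used as the test case in \cite{Zhang} is far from the worst case. Its local losses are nonconvex, but the noise is independent and the network loss has a nondegenerate minimizer. By analogy with the strongly convex case, one might expect logarithmic regret on such problems.

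The algorithm in \cite{Zhang} is \emph{horizon-free}, that is, it does not use $T$. This property is usually cheap. For adversarial $\sqrt T$ bounds, the doubling trick loses a constant factor \cite{CBL}, and the exact price for two experts is a constant \cite{Harvey}. For the last iterate of gradient descent, the price is polylogarithmic \cite{Kornowski}. The first-order metric differs in that it charges for the size of the sum of all past gradients. Keeping this sum small is called gradient equilibrium by the authors of \cite{AJT}, who show that it neither implies nor follows from sublinear loss regret. Under noise, it amounts to holding a random walk near zero with costly or infrequent controls, a classical theme in stochastic control \cite{Bather,Astrom}.

This paper uses that connection to find the limits of the metrics of \cite{Zhang} on individual instances. We consider i.i.d.\ losses whose mean gradient grows with order $q\ge2$ around a feasible point $x^*$. The nondegenerate case is $q=2$. We know of no earlier tight instance-wise bounds for these metrics. There are three contributions.
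\begin{itemize}
\item[$\bullet$] Suppose that $x^*$ lies inside a feasible segment along which the gradient is noisy and the order $q$ is exact. We show in Theorem~1 that every horizon-free algorithm has expected regret or violation of order at least $T^{(q-1)/(2q-1)}$ for infinitely many $T$. For $q=2$ this is $T^{1/3}$, so logarithmic bounds are impossible. If the agents' losses are independent and messages are sent in $K$ iterations in expectation, the order is also at least $\sqrt{T/(1+K)}$. The algorithm may know the distribution and use event-triggered messages of any length.

\item[$\bullet$] We show in Theorem~3 that a horizon-free algorithm with one bit per agent and iteration attains $\mathcal{O}(T^{(q-1)/(2q-1)})$ for both expected metrics without knowing $q$. Constraints may be active at $x^*$, provided that the penalty parameter exceeds a multiplier bound. On arbitrary sequences, the same algorithm has $\mathcal{O}(\sqrt T)$ regret and $\mathcal{O}(\sqrt T\log T)$ violation without Slater's condition.

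\item[$\bullet$] Suppose that $x^*$ is interior to the feasible set and that the growth is two-sided on the whole domain, with known constants. We show in Theorem~4 that the bound $\sqrt{T/(1+K)}$ is attained for $K$ of order $T^\theta$, $0<\theta\le1/(2q-1)$, with bounded expected violation. If the gradient is noisy at $x^*$ and $T$ is known, Theorems~2 and~4 show that the optimal expected regret is $\Theta(\log T)$ for $q=2$ and $\Theta(T^{(q-2)/(2q-2)})$ for $q>2$. An unknown horizon therefore costs a polynomial factor for every $q$.
\end{itemize}

Section~II formulates the problem, and Section~III states the lower bounds. Section~IV gives the algorithms and their guarantees. Section~V applies the results to localization, and Section~VI concludes. The proofs are collected in the Appendix.

\textbf{Notations:} We write $[n]=\{1,\dots,n\}$. The Euclidean norm and its operator norm are $\|\cdot\|$, and the unit ball of $\mathbb{R}^p$ is $\mathbb{B}^p$. The projection onto $\mathbb{K}$ is $\mathcal{P}_{\mathbb{K}}$, the componentwise positive part is $[\cdot]_+$, and $\mathrm{col}(\cdot)$ stacks vectors. The compressor $\mathcal{C}$ rounds each component to a nearest integer. The symbol $\mathcal{O}$ denotes an upper bound. Hidden constants, and the positive constants $c$ and $C$, which may change between lines, can depend on the instance, including $n$, $p$ and $B$ below, but not on $T$.

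\section{Problem Formulation}
A network of $n$ agents communicates over directed graphs $\mathcal{G}_t=([n],\mathcal{E}_t)$. At iteration $t$, agent $i$ either stays silent or broadcasts a message to its out-neighbors. After receiving the messages of its in-neighbors, it selects $x_{i,t}\in\X\subset\mathbb{R}^p$. It then privately observes a possibly nonconvex loss $f_{i,t}:\X\to\mathbb{R}$ and a constraint function $g_{i,t}:\X\to\mathbb{R}^{m_i}$ with convex components. Let $f_t=\frac1n\sum_if_{i,t}$ and $g_t=\mathrm{col}(g_{1,t},\dots,g_{n,t})$. The sets $\mathcal{X}_T=\{x\in\X:g_t(x)\le\mathbf{0},\ \forall t\in[T]\}$ are assumed nonempty, and $\mathcal{X}_\infty$ is their intersection. The metrics of \cite{Zhang} are
\begin{align}
\Reg(T)&=\frac1n\sum_{i=1}^n\sup_{y\in\mathcal{X}_T}\sum_{t=1}^T\ip{\nabla f_t(x_{i,t})}{x_{i,t}-y},\label{reg}\\
\CCV(T)&=\frac1n\sum_{i=1}^n\sum_{t=1}^T\|[g_t(x_{i,t})]_+\|.
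\end{align}
An \emph{algorithm} is any measurable rule by which each agent acts on its own observations, the messages it has received, and a common random seed independent of the losses. We denote by $K(T)$ the expected number of iterations in $[T]$ at which some agent broadcasts.

The first four assumptions are among those of \cite{Zhang}.
\begin{assumption}
The set $\X$ is closed and convex, with diameter at most $D$.
\end{assumption}
\begin{assumption}
On $\X$, the gradients and subgradients exist and satisfy $\|\nabla f_{i,t}\|\le G_1$ and $\|\nabla g_{i,t}\|\le G_2$.
\end{assumption}
\begin{assumption}
Each $\nabla f_{i,t}$ is $L$-Lipschitz on $\X$.
\end{assumption}
\begin{assumption}
The union of any $B$ consecutive graphs $\mathcal{G}_t$ is strongly connected.
\end{assumption}

The next two assumptions are additional, and define the instances that we study.
\begin{assumption}
The tuples $(f_{1,t},\dots,f_{n,t})$ are i.i.d.\ over $t$. The constraint functions and graphs form deterministic, possibly time-varying, sequences.
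\end{assumption}
Let $F(x)=\E\nabla f_t(x)$. Let $\mathcal{F}_t$ be the $\sigma$-field generated by the seed and the losses up to iteration $t$. Then $x_{i,t}$ is $\mathcal{F}_{t-1}$-measurable.
\begin{assumption}
There exist $x^*\in\mathcal{X}_\infty$, $q\ge2$, $\mu>0$ and $\Lambda\ge0$ such that
\begin{align}
\ip{F(x)}{x-x^*}+\Lambda\|[g_t(x)]_+\|\ge\mu\|x-x^*\|^q,\quad\forall x\in\X,\ \forall t.\label{growth}
\end{align}
\end{assumption}

\begin{remark}
For $q=2$ and $\Lambda=0$, \eqref{growth} is the restricted secant inequality, which does not imply convexity \cite{Karimi}. A positive $\Lambda$ accommodates active constraints. For example, if the mean loss is $\mu$-strongly convex and the constraints are static and satisfy Slater's condition, then \eqref{growth} holds with $q=2$ at the constrained minimizer, with $\Lambda$ the norm of a Lagrange multiplier.

An instance-wise lower bound needs some condition of this kind. Suppose that the constraints are static and that no feasible $y$ satisfies $\ip{F(x)}{x-y}\ge0$ for all feasible $x$. By the minimax theorem, some distribution on the feasible set has $\max_y\E\ip{F(x)}{x-y}<0$, a duality used in \cite{Minty}. Sampling the decisions from it gives negative linear expected regret and no violation.
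\end{remark}

The lower bounds require a feasible direction with noise.
\begin{assumption}
There exist a unit vector $e$ and $r,M>0$ such that $x^*\pm re\in\mathcal{X}_\infty$, the variance of $\ip{\nabla f_1(x^*)}{e}$ is positive, and $|\ip{F(x)}{e}|\le M\|x-x^*\|^{q-1}$ on $\X$.
\end{assumption}
Our second algorithm requires an interior point.
\begin{assumption}
Assumption~6 holds with $\Lambda=0$, and there exist $r,M>0$ such that $x^*+r\mathbb{B}^p\subseteq\mathcal{X}_\infty$ and $\|F(x)\|\le M\|x-x^*\|^{q-1}$ on $\X$.
\end{assumption}
For $q=2$, the inequalities involving $M$ follow from Assumption~3 with $M=L$. Indeed, applying \eqref{growth} at $x^*\pm se$ and letting $s\downarrow0$ gives $\ip{F(x^*)}{e}=0$. Assumption~8 implies Assumption~7 unless $\nabla f_1(x^*)$ is almost surely constant.

\section{Lower Bounds}
Define
\begin{align*}
J(T)=\E[\Reg(T)+\Lambda\CCV(T)],\qquad
\gamma_q=\frac{q-1}{2q-1},\qquad
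\Gamma_q(T)=\begin{cases}\log T,&q=2,\\ T^{\frac{q-2}{2q-2}},&q>2.\end{cases}
\end{align*}
When $\Lambda=0$, $J$ is the expected regret alone. The following theorems hold for every graph sequence, including the complete graph.

\begin{theorem}
Under Assumptions 1--3 and 5--7, there exist $c,T_*>0$, depending only on the instance, such that for every algorithm and every $T\ge T_*$,
\begin{align}
\frac1T\sum_{t=1}^TJ(t)\ge c\,T^{\gamma_q}.\label{lb1}
\end{align}
If, in addition, $n\ge2$ and $f_{1,1},\dots,f_{n,1}$ are independent, then
\begin{align}
\frac1T\sum_{t=1}^TJ(t)\ge c\sqrt{\frac{T}{1+K(T)}}.\label{lb2}
\end{align}
\end{theorem}
\begin{remark}
By \eqref{lb1}, every horizon-free algorithm has $\limsup_TJ(T)/T^{\gamma_q}>0$. The algorithm may be designed for the instance and may know $x^*$, so the obstacle is not estimation. Staying at $x^*$ lets the gradient sum wander to order $\sqrt T$, which \eqref{reg} charges for. Pulling the sum back requires leaving $x^*$, which \eqref{reg} also charges for.
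\end{remark}

An algorithm that aims at a single horizon faces a smaller lower bound.
\begin{theorem}
Under Assumptions 1--3 and 5--7, there exist $c,T_*>0$, depending only on the instance, such that $J(T)\ge c\,\Gamma_q(T)$ for every algorithm and every $T\ge T_*$.
\end{theorem}

\section{Distributed Online Algorithms with One-Bit Communication}
\subsection{Algorithm Description}
The agents know their indices and $n$, $B$, $D$, $G_1$, $G_2$. On a time-varying graph, a neighbor can miss some increments of a difference code. We therefore relay all data to all agents, so that they select the same decision $x_t$.

\emph{Exchange.} To announce a bit, one agent holds that bit and the others hold $0$. For $nB$ iterations, each agent broadcasts the bit it holds and keeps the maximum of that bit and those it receives. Repeating this shares an $\ell$-bit string from every agent in $n^2B\ell$ iterations.

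\emph{Tracker.} Fix a penalty parameter $\lambda>0$ and put $G=G_1+\lambda G_2(1+D)$. Choose an integer $N_{\rm f}\ge n^2B(p+1)\lceil\log_2(2N_{\rm f}G+3)\rceil$. Agent $i$ has inputs $u_{i,t}\in\mathbb{R}^{p+1}$ with $\|u_{i,t}\|\le G$. Let $U_{i,k}=\mathcal{C}(\sum_{t\le kN_{\rm f}}u_{i,t})$, which is $\mathbf{0}$ for $k\le0$. During iterations $kN_{\rm f}+1,\dots,(k+1)N_{\rm f}$, the agents exchange the integer vectors $U_{i,k}-U_{i,k-1}$. The output $\hat u_t$ is their average over $i$ when $t=(k+1)N_{\rm f}$, and is $\mathbf{0}$ otherwise. Rounding running sums in this way is a form of error feedback \cite{Seide}. Put
\[
\Delta=2N_{\rm f}G+\sqrt{p+1},\qquad C_0=(\sqrt D+2\Delta)^3.
\]

Algorithm~1 is mirror descent \cite{Beck} in epochs of length $H=1,2,4,\dots$. An epoch with anchor $a$ uses
\begin{align}
\psi(x)=\tfrac23\sqrt H\|x-a\|^{3/2},\qquad\mathcal{D}(y,x)=\psi(y)-\psi(x)-\ip{\nabla\psi(x)}{y-x}.\label{psi}
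\end{align}
The effective stepsize is of order $\sqrt{\|x_t-a\|/H}$. It has the worst-case order $1/\sqrt H$ when the decisions travel far, and it shrinks when they settle. Distance-dependent stepsizes appear in \cite{DoG}, and restarts for unknown growth appear in \cite{JN}. The factor $2^{-j}$, which shifts weight to the constraints when much violation has accumulated, is a discrete version of the exponential weighting in \cite{Sinha}.

\begin{algorithm}[!t]
\caption{Anchored Mirror Descent with One-Bit Communication}
\begin{algorithmic}
\STATE \textbf{Input:} $\lambda>0$ and a common anchor $a\in\X$.
\FOR{$H=1,2,4,\dots$}
\STATE Set $x_H=a$, $j=0$, $\hat Q=0$, and define $\mathcal{D}$ by \eqref{psi}.
\FOR{$t=H,\dots,2H-1$, at each agent $i$ in parallel}
\STATE Select $x_t$. Let $v_{i,t}=[g_{i,t}(x_t)]_+/\|[g_{i,t}(x_t)]_+\|$, with $\mathbf{0}/0=\mathbf{0}$, and
\[
\omega_{i,t}=2^{-j}\nabla f_{i,t}(x_t)+\lambda\nabla g_{i,t}(x_t)^\top v_{i,t},\qquad h_{i,t}=\lambda\|[g_{i,t}(x_t)]_+\|.
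\]
\STATE Give $u_{i,t}=\mathrm{col}(\omega_{i,t},h_{i,t})$ to the tracker and read $\hat u_t=\mathrm{col}(\hat\omega_t,\hat h_t)$.
\STATE Set $z_{t+1}=\arg\min_{x\in\X}\{\ip{\hat\omega_t}{x}+\mathcal{D}(x,x_t)\}$ and $\hat Q\leftarrow\hat Q+\hat h_t$.
\STATE If $\hat Q<9C_0\sqrt H$, set $x_{t+1}=z_{t+1}$. Otherwise \emph{restart}: $x_{t+1}=a$, $j\leftarrow j+1$, $\hat Q\leftarrow0$.
\ENDFOR
\STATE If $j=0$, set $a\leftarrow z_{2H}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~2 communicates rarely and uses the constants $q,\mu,M,r$ of Assumption~8. In each block it first improves an estimate $a_k$ of $x^*$. It then steps away from that estimate on purpose, in order to cancel the accumulated gradient $Y_k$. Both steps use the map $\chi(v)=\|v\|^{\frac1{q-1}-1}v$, with $\chi(\mathbf{0})=\mathbf{0}$, which is a nonlinear preconditioner in the sense of \cite{Maddison}. Put
\[
\vartheta=\frac{\mu}{4M},\qquad\beta=\frac{(\vartheta/2)^{q-1}}{M},\qquad\kappa=2^{-q}\vartheta\beta\mu,\qquad\ell(N)=2pn^2B\lceil\log_2(2NG_1+3)\rceil.
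\]
Block $k$ lasts $2N_k+\ell(N_k)$ iterations. We use two schedules.
\begin{itemize}
\item[(S1)] Given $\theta\in(0,\frac1{2q-1}]$, let $N_k=\lceil k^{(1-\theta)/\theta}\rceil$.
\item[(S2)] Given $T$, let $b_l=\lceil(1+\kappa)^{l-1}\rceil$. Take the longest list $b_1,\dots,b_h,b_h,\dots,b_1$ whose blocks fit into $T$ iterations. Increase its $h$th entry as far as they still fit, and continue the list with ones. If no list with $h\ge2$ fits, use only ones.
\end{itemize}
Correcting more strongly and more often as a known deadline approaches, as (S2) does, is an idea familiar from revenue management \cite{Jasin}.

\begin{algorithm}[!t]
\caption{Estimation and Cancellation with Sparse Communication}
\begin{algorithmic}
\STATE \textbf{Input:} a schedule $\{N_k\}$, a common point $a_1\in\X$, and $Y_1=\mathbf{0}$.
\FOR{$k=1,2,\dots$, at each agent $i$ in parallel}
\STATE Silently select $a_k$ for $N_k$ iterations. Let $s_{i,k}$ be the sum of the local loss gradients.
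\STATE Silently select $a_k'=\mathcal{P}_\X(a_k-\chi(\beta Y_k/N_k))$ for $N_k$ iterations. Let $s_{i,k}'$ be the corresponding sum.
\STATE Select $a_k$ for $\ell(N_k)$ iterations while exchanging $\mathcal{C}(s_{i,k})$ and $\mathcal{C}(s_{i,k}')$. Let $\hat s_k$ and $\hat s_k'$ be their averages over $i$.
\STATE Set $a_{k+1}=\mathcal{P}_\X(a_k-\chi(\beta\hat s_k/N_k))$ and $\tilde Y_{k+1}=Y_k+\hat s_k+\hat s_k'$.
\STATE Let $Y_{k+1}$ be the projection of $\tilde Y_{k+1}$ onto $(r^{q-1}N_{k+1}/\beta)\mathbb{B}^p$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}
We first show that the exponent in \eqref{lb1} is attained by a single horizon-free algorithm that is also safe in the worst case.

\begin{theorem}
Under Assumptions 1, 2 and 4, Algorithm~1 satisfies, for all loss and constraint sequences and all $T\ge2$,
\begin{align}
\Reg(T)=\mathcal{O}(\sqrt T),\qquad\CCV(T)=\mathcal{O}(\sqrt T\log T).\label{ub1}
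\end{align}
If Assumptions 5 and 6 hold as well and $\lambda\ge2n\Lambda$, then
\begin{align}
\E[\Reg(T)]=\mathcal{O}(T^{\gamma_q}),\qquad\E[\CCV(T)]=\mathcal{O}(T^{\gamma_q}).\label{ub2}
\end{align}
\end{theorem}
\begin{remark}
Algorithm~1 does not use $T$, $q$, $\mu$ or $x^*$, and any $\lambda>0$ works when $\Lambda=0$. Since $\gamma_q<1/2$, \eqref{ub2} improves on the pair $(\sqrt T,\sqrt T)$ that \cite{Zhang} guarantees under Slater's condition. By Theorem~1, it is optimal on every instance that also satisfies Assumptions~3 and~7. In the worst case, \eqref{ub1} has the regret order of \cite{Zhang}. Its violation is below the $\mathcal{O}(T^{3/4})$ bound of that paper without Slater's condition, and a factor $\log T$ above the bound with it.
\end{remark}

The remaining two lower bounds are attained by Algorithm~2.
\begin{theorem}
Under Assumptions 1, 2, 4--6 and 8, Algorithm~2 satisfies the following for all $T\ge2$.

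(i) With the horizon-free schedule (S1),
\begin{align}
\E[\Reg(T)]=\mathcal{O}(T^{(1-\theta)/2}),\qquad\E[\CCV(T)]=\mathcal{O}(1),
\end{align}
and each agent broadcasts $\mathcal{O}(T^\theta\log T)$ bits in total. If messages of $\mathcal{O}(\log T)$ bits are allowed, the same decisions are obtained with $K(T)=\mathcal{O}(T^\theta)$.

(ii) With the schedule (S2) for the horizon $T$,
\begin{align}
\E[\Reg(T)]=\mathcal{O}(\Gamma_q(T)),\qquad\E[\CCV(T)]=\mathcal{O}(1),
\end{align}
and each agent broadcasts $\mathcal{O}(\log^2T)$ bits in total.
\end{theorem}
\begin{remark}
Part (i) matches \eqref{lb2}, up to a factor $\sqrt{\log T}$ if only one-bit messages are allowed. At $\theta=1/(2q-1)$ it also matches \eqref{lb1}, so more communication cannot improve the order. Part (ii) matches Theorem~2. Hence, on instances satisfying Assumptions 1--8, not knowing $T$ costs a factor of order $T^{\gamma_q}/\Gamma_q(T)$. This is $T^{1/3}/\log T$ for $q=2$ and $T^{q/((2q-1)(2q-2))}$ for $q>2$. The doubling trick fails because (ii) controls the regret only at the planned horizon.
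\end{remark}

\section{Localization Example}
We apply the theorems to the localization losses of \cite{Zhang}. In contrast to the simulation there, we fix the target, center the noise, and let the constraints leave a neighborhood of the target feasible. With sensor positions $S_i$ and target $x^*$,
\[
f_{i,t}(x)=\tfrac14\big(\|S_i-x\|^2-\|S_i-x^*\|^2-\tau_{i,t}\big)^2,
\]
where the $\tau_{i,t}$ are i.i.d.\ and bounded, with mean zero and variance $\sigma_\tau^2>0$. The constraints and graphs are any deterministic sequences that satisfy Assumptions~2 and~4 and have $x^*+r\mathbb{B}^p\subseteq\mathcal{X}_\infty$.

Let $\Sigma$ be the empirical covariance matrix of the sensor positions, with smallest eigenvalue $\sigma_{\min}$. Put $w=x-x^*$ and $y_i=\ip{x^*-S_i}{w}$, and let $\bar y$ be the mean of the $y_i$. Then
\begin{align*}
\ip{F(x)}{w}&=\frac1n\sum_{i=1}^n(2y_i+\|w\|^2)(y_i+\|w\|^2)\\
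&=2w^\top\Sigma w+2\Big(\bar y+\frac34\|w\|^2\Big)^2-\frac18\|w\|^4
\ge\Big(2\sigma_{\min}-\frac{D^2}{8}\Big)\|w\|^2.
\end{align*}
For any unit vector $e$, the variance of $\ip{\nabla f_1(x^*)}{e}$ is $\sigma_\tau^2n^{-2}\sum_i\ip{x^*-S_i}{e}^2\ge\sigma_\tau^2\sigma_{\min}/n$. Thus Assumptions 1--8 hold with $q=2$ and $\Lambda=0$ whenever $\sigma_{\min}>D^2/16$. For $\X=[-5,5]^2$, as in \cite{Zhang}, the threshold is $12.5$. The sensors there are drawn from a distribution with covariance $\frac{100}{3}I$.

For every such layout, the optimal horizon-free expected regret has order $T^{1/3}$. Attaining it requires transmissions in order $T^{1/3}$ iterations, and that many suffice. If $T$ is known, the optimal expected regret is $\Theta(\log T)$, and $\mathcal{O}(\log^2T)$ bits per agent suffice. The expected violation is bounded in both cases.

\section{Conclusions}
For i.i.d.\ losses under the stated growth and noise conditions, this paper found the optimal order of the first-order network regret. In the nondegenerate interior case it is $T^{1/3}$ without the horizon and $\log T$ with it, and sparse communication among independent agents imposes the further limit $\sqrt{T/(1+K)}$. The dependence on $n$, $B$ and $p$ was not optimized. With active constraints, we matched the horizon-free lower bound on regret and violation together. Whether the other two lower bounds are tight in that case remains open.

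\appendix

\noindent\emph{A. Useful Lemmas}

\begin{lemma}
Let Assumptions 1--3 and 5--7 hold. Fix an algorithm and an agent $i$, and write $x_t=x_{i,t}$, $d_t=\|x_t-x^*\|$ and $Z_t=\sum_{s=1}^t\ip{\nabla f_s(x_s)}{e}$. There is $c_0>0$, depending only on the instance, such that for all $t\ge0$ and $N\ge1$,
\begin{align}
&\mu\sum_{s=1}^t\E d_s^q+r\E|Z_t|\le nJ(t),\label{charge}\\
&c_0\sqrt N\le\E|Z_t|+\E|Z_{t+N}|+M\sum_{s=t+1}^{t+N}\E d_s^{q-1}+L\Big(\sum_{s=t+1}^{t+N}\E d_s^2\Big)^{1/2}.\label{window}
\end{align}
\end{lemma}
\begin{proof}
The comparators $x^*\pm re$ show that the regret of agent $i$ is at least $\sum_{s\le t}\ip{\nabla f_s(x_s)}{x_s-x^*}+r|Z_t|$. Add $\Lambda$ times its violation, take expectations, and use \eqref{growth}. The term of agent $i$ in $nJ(t)$ is then at least the left side of \eqref{charge}. The same argument shows that the terms of the other agents are nonnegative, which proves \eqref{charge}.

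Let $\xi_s=\ip{\nabla f_s(x^*)}{e}$. These variables are i.i.d.\ and bounded by $G_1$, with mean zero and variance $\sigma^2>0$. A sum $X$ of $N$ of them has $\E X^2=N\sigma^2$ and $\E X^4\le3N^2G_1^4$. H\"older's inequality gives $\E X^2\le(\E|X|)^{2/3}(\E X^4)^{1/3}$, so $\E|X|\ge c_0\sqrt N$. Now write
\[
Z_s-Z_{s-1}=\xi_s+\ip{F(x_s)}{e}+\eta_s.
\]
Here $\eta_s$ is $\ip{\nabla f_s(x_s)-\nabla f_s(x^*)}{e}$ minus its mean given $\mathcal{F}_{s-1}$. The $\eta_s$ are therefore orthogonal, with $\E\eta_s^2\le L^2\E d_s^2$. Summing over $s$ and using Assumption~7 gives \eqref{window}.
\end{proof}

\begin{lemma}
Under Assumption~4, the exchange delivers every bit to every agent. The tracker satisfies $\|\hat u_t\|\le\Delta$ and $\|\sum_{s=1}^t(\frac1n\sum_iu_{i,s}-\hat u_s)\|\le\Delta$ for all $t$.
\end{lemma}
\begin{proof}
If the announced bit is $0$, all agents keep $0$. If it is $1$, then in any $B$ consecutive iterations some edge leaves the set of agents holding $1$, unless that set is $[n]$. So $nB$ iterations suffice.

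The entries of $U_{i,k}-U_{i,k-1}$ are integers of magnitude at most $N_{\rm f}G+1$, so their exchange fits into $N_{\rm f}$ iterations. These vectors have norm at most $N_{\rm f}G+\sqrt{p+1}$. Finally, $\sum_{s\le t}\hat u_s=\frac1n\sum_iU_{i,\lfloor t/N_{\rm f}\rfloor-1}$. For each agent, this omits fewer than $2N_{\rm f}$ inputs and includes one rounding error.
\end{proof}

\begin{lemma}
For $x\ne y$, the divergence in \eqref{psi} satisfies
\begin{align}
\frac{\sqrt H\|x-y\|^2}{4\sqrt{\max\{\|x-a\|,\|y-a\|\}}}\le\mathcal{D}(y,x)\le\sqrt H\|x-y\|^{3/2}.\label{breg}
\end{align}
\end{lemma}
\begin{proof}
For $z\ne a$, the smallest eigenvalue of $\nabla^2\psi(z)$ is $\frac12\sqrt{H/\|z-a\|}$. The gradient is absolutely continuous along segments, so integrating from $x$ to $y$ gives the lower bound.

Let $u=\nabla\psi(x)$ and $v=\nabla\psi(y)$. Then $H(x-a)=\|u\|u$ and $H(y-a)=\|v\|v$, so
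\[
H\ip{x-y}{u-v}=\tfrac12(\|u\|+\|v\|)\big(\|u-v\|^2+(\|u\|-\|v\|)^2\big)\ge\tfrac12\|u-v\|^3.
\]
Hence $\|u-v\|\le\sqrt{2H\|x-y\|}$. Integrating this estimate gives the upper bound, since $2\sqrt2/3\le1$.
\end{proof}

The restarts of Algorithm~1 split each epoch into \emph{runs}, indexed by $j$. Each run starts at the anchor $a$. Let $\omega_t$ and $h_t$ be the averages of $\omega_{i,t}$ and $h_{i,t}$ over $i$. For $y\in\mathcal{X}_t$, convexity gives
\[
\ip{\nabla g_{i,t}(x_t)^\top v_{i,t}}{x_t-y}\ge v_{i,t}^\top\big(g_{i,t}(x_t)-g_{i,t}(y)\big)\ge\|[g_{i,t}(x_t)]_+\|.
\]
Thus $\|[g_{i,t}(x_t)]_+\|\le G_2D$ and $\|u_{i,t}\|\le G$, as the tracker requires. Moreover, in run $j$,
\begin{align}
\ip{\omega_t}{x_t-y}\ge2^{-j}\ip{\nabla f_t(x_t)}{x_t-y}+h_t,\qquad h_t\ge\frac\lambda n\|[g_t(x_t)]_+\|.\label{pen}
\end{align}
Put $\varepsilon_t=\sum_{s<t}(\omega_s-\hat\omega_s)$ and $V_t(y,x)=\mathcal{D}(y,x)+\ip{\varepsilon_t}{y-x}$. By Lemma~2, $\|\varepsilon_t\|\le\Delta$.

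\begin{lemma}
Under Assumptions 1, 2 and 4, Algorithm~1 satisfies, for all $y\in\X$,
\begin{align}
\ip{\omega_t}{x_t-y}\le V_t(y,x_t)-V_{t+1}(y,z_{t+1})+\frac{8\Delta^3}{H}+4\Delta^2\sqrt{\frac{\|x_t-a\|}{H}}.\label{step}
\end{align}
If a run starts at $t_0$ and contains $t_1$, then
\begin{align}
\sum_{t=t_0}^{t_1}\ip{\omega_t}{x_t-y}\le D\sqrt{H\|z_{t_1+1}-a\|}+2\Delta D+8\Delta^3+4\Delta^2\sum_{t=t_0}^{t_1}\sqrt{\frac{\|x_t-a\|}{H}}\le C_0\sqrt H.\label{run}
\end{align}
\end{lemma}
\begin{proof}
Write $z=z_{t+1}$ and $\delta=\|z-x_t\|$. The optimality condition for $z$ reads
\begin{align}
\ip{\hat\omega_t}{z-y}\le\mathcal{D}(y,x_t)-\mathcal{D}(y,z)-\mathcal{D}(z,x_t).\label{three}
\end{align}
Taking $y=x_t$ and using \eqref{breg} gives $\delta^2\le4\Delta^2(\|x_t-a\|+\delta)/H$. Hence $\delta\le4\Delta^2/H+2\Delta\sqrt{\|x_t-a\|/H}$. Since $\omega_t=\hat\omega_t+\varepsilon_{t+1}-\varepsilon_t$,
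\[
\ip{\omega_t}{x_t-y}=\ip{\hat\omega_t}{z-y}+\ip{\varepsilon_t}{y-x_t}-\ip{\varepsilon_{t+1}}{y-z}+\ip{\hat\omega_t+\varepsilon_{t+1}}{x_t-z}.
\]
The last term is at most $2\Delta\delta$, so \eqref{three} yields \eqref{step}.

Within a run, \eqref{step} telescopes and has at most $H$ terms. By convexity and $\psi(a)=0$, for any $z$,
\[
\mathcal{D}(y,a)-\mathcal{D}(y,z)=\psi(z)+\ip{\nabla\psi(z)}{y-z}\le\ip{\nabla\psi(z)}{y-a}\le D\sqrt{H\|z-a\|}.
\]
This proves the first inequality in \eqref{run}. The second follows by bounding all distances by $D$.
\end{proof}

\begin{lemma}
Under Assumptions 1 and 8, for all $a\in\X$ and $\xi,v\in\mathbb{R}^p$ with $\beta\|v\|\le r^{q-1}$,
\begin{align}
\big\|\mathcal{P}_\X\big(a-\chi(\beta(F(a)+\xi))\big)-x^*\big\|^{q-1}&\le(1-\kappa)\|a-x^*\|^{q-1}+C\|\xi\|,\label{con1}\\
\big\|v+F\big(\mathcal{P}_\X(a-\chi(\beta v))\big)\big\|&\le(1-\kappa)\|v\|+C\|a-x^*\|^{q-1}.\label{con2}
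\end{align}
\end{lemma}
\begin{proof}
Put $d=\|a-x^*\|$. We have $\mu\le M$, so $\vartheta\le1/4$ and $\beta\mu\le1$. Expanding the square shows that
\begin{align}
\ip{u}{w}\ge\vartheta\|u\|\|w\|\ \text{ and }\ \|w\|\le\vartheta\|u\|\quad\Longrightarrow\quad\|u-w\|\le\|u\|-\tfrac\vartheta2\|w\|.\label{angle}
\end{align}

(i) Let $y=F(a)+\xi$ and $w=\chi(\beta y)$. Suppose first that $\|\xi\|\le\mu d^{q-1}/2$. Then $\ip{y}{a-x^*}\ge\mu d^q/2$ and $\mu d^{q-1}/2\le\|y\|\le2Md^{q-1}$. Since $\|w\|^{q-1}=\beta\|y\|$, we get $\beta\mu d/2\le\|w\|\le\vartheta d$. Thus \eqref{angle} applies with $u=a-x^*$ and gives $\|a-w-x^*\|\le(1-\kappa)d$. This implies \eqref{con1}, because the projection is nonexpansive and $q-1\ge1$. If instead $\|\xi\|>\mu d^{q-1}/2$, then both $d^{q-1}$ and $\|w\|^{q-1}$ are at most $C\|\xi\|$, and \eqref{con1} again follows.

(ii) Let $w=\chi(\beta v)$, $a'=\mathcal{P}_\X(a-w)$ and $d'=\|a'-x^*\|$. Since $\|w\|\le r$, we have $x^*-w\in\X$, so $\|a'-x^*+w\|\le d$. Suppose first that $d\le\vartheta\|w\|$. Then $\|w\|/2\le d'\le2\|w\|$, and
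\[
\ip{-F(a')}{w}\ge\mu(d')^q-M(d')^{q-1}d\ge\tfrac\mu4(d')^{q-1}\|w\|\ge\vartheta\|F(a')\|\|w\|.
\]
Also, $2^{1-q}\mu\beta\|v\|\le\|F(a')\|\le2^{q-1}M\beta\|v\|\le\vartheta\|v\|$. As $w$ has the direction of $v$, \eqref{angle} applies to the pair $(v,-F(a'))$ and gives $\|v+F(a')\|\le(1-\kappa)\|v\|$. If instead $d>\vartheta\|w\|$, then both $\|v\|$ and $\|F(a')\|$ are at most $Cd^{q-1}$.
\end{proof}

\noindent\emph{B. Proof of Theorem 1}

Put $\bar J=\frac nT\sum_{t=1}^TJ(t)$, which is nonnegative by \eqref{charge}. Let $T_0=\lfloor T/4\rfloor\ge T/8$ and $\delta=(16\bar J/(\mu T))^{1/q}$. We may assume that $\bar J\le\epsilon\sqrt T$ for a small constant $\epsilon>0$, since otherwise both claims hold. In particular, $\delta$ is arbitrarily small for large $T$, uniformly over algorithms.

Fix any agent. Summing \eqref{charge} over $t\in[T]$ gives $\sum_{t\le T}\E|Z_t|\le T\bar J/r$ and $\sum_{s\le2T_0}\E d_s^q\le2\bar J/\mu$. For $N\le T_0$ and $0<\alpha\le q$, these bounds and Jensen's inequality give
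\begin{align}
\frac1{T_0}\sum_{t=0}^{T_0-1}\big(\E|Z_t|+\E|Z_{t+N}|\big)\le\frac{16\bar J}{r},\qquad
\frac1{T_0}\sum_{t=0}^{T_0-1}\sum_{s=t+1}^{t+N}\E d_s^\alpha\le N\delta^\alpha.\label{avg}
\end{align}

(i) Averaging \eqref{window} over $0\le t<T_0$ yields
\[
c_0\sqrt N\le16\bar J/r+MN\delta^{q-1}+L\delta\sqrt N.
\]
Take $N=1+\lfloor(64\bar J/(c_0r))^2\rfloor$. For small $\epsilon$ and large $T$, we have $N\le T_0$ and $L\delta\le c_0/4$. The first and third terms on the right are then each at most $c_0\sqrt N/4$. Therefore
\[
c_0/2\le M\sqrt N\delta^{q-1}\le C(1+\bar J)^{(2q-1)/q}\,T^{-(q-1)/q}.
\]
So $1+\bar J\ge cT^{\gamma_q}$, which proves \eqref{lb1}.

(ii) Let $F_j(x)=\E\nabla f_{j,t}(x)$. By Assumption~7, there is an agent $j$ for which $\zeta_s=\ip{\nabla f_{j,s}(x^*)-F_j(x^*)}{e}$ has positive variance. Distribution functions converge uniformly in the central limit theorem. Hence there are $c_1>0$ and $N_0\ge1$ such that
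\begin{align}
\sup_{z\in\mathbb{R}}\Prob\Big(\Big|z+\sum_{s=1}^N\zeta_s\Big|\le c_1\sqrt N\Big)\le\frac14,\quad\forall N\ge N_0.\label{anti}
\end{align}
Let $N=\lfloor T_0/(2+2K(T))\rfloor$. If $N<N_0$, then $T/(1+K(T))$ is bounded and \eqref{lb2} follows from \eqref{lb1}. So assume $N\ge N_0$.

Use the notation of Lemma~1 for an agent $i\ne j$. On the window $I=\{t+1,\dots,t+N\}$,
\[
n(Z_{t+N}-Z_t)=\sum_{s\in I}\zeta_s+\sum_{s\in I}\eta_s'+X,\qquad
X=\sum_{s\in I}\Big\langle F_j(x_s)+\sum_{l\ne j}\nabla f_{l,s}(x_s),e\Big\rangle.
\]
Here $\eta_s'=\ip{\nabla f_{j,s}(x_s)-F_j(x_s)}{e}-\zeta_s$ are martingale differences with $\E(\eta_s')^2\le L^2\E d_s^2$.

Let $A_t$ be the event that no agent broadcasts during $I$. Let $\tilde x_s$, $s\in I$, be the decisions that agent $i$ would select if it received nothing during $I$, and let $\tilde X$ be $X$ evaluated at these decisions. Then $X=\tilde X$ on $A_t$. Moreover, $\tilde X$ is determined by $\mathcal{F}_t$ and the losses of the agents other than $j$. It is thus independent of $\sum_{s\in I}\zeta_s$. By \eqref{anti}, $|X+\sum_{s\in I}\zeta_s|>c_1\sqrt N$ with probability at least $\Prob(A_t)-1/4$. Consequently,
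\[
c_1\sqrt N\big(\Prob(A_t)-\tfrac14\big)\le n\E|Z_t|+n\E|Z_{t+N}|+L\Big(\sum_{s\in I}\E d_s^2\Big)^{1/2}.
\]
Each iteration lies in at most $N$ windows. So the average of $\Prob(A_t)$ over $0\le t<T_0$ is at least $1-NK(T)/T_0\ge1/2$. Averaging and using \eqref{avg} gives $c_1\sqrt N/4\le16n\bar J/r+L\delta\sqrt N$. For large $T$ we have $L\delta\le c_1/8$, so $\bar J\ge c\sqrt N$. Since $N\ge T/(32(1+K(T)))$, \eqref{lb2} follows.\hfill$\square$

\medskip
\noindent\emph{C. Proof of Theorem 2}

Fix an agent. Put $\hat J=nJ(T)$ and $\phi_l=\E d_{T-l+1}^{q-1}$. For $N\le T$,
\[
Z_{T-N}=\E\Big[Z_T-\sum_{s=T-N+1}^T\ip{F(x_s)}{e}\,\Big|\,\mathcal{F}_{T-N}\Big],
\]
so $\E|Z_{T-N}|\le\E|Z_T|+M\sum_{l\le N}\phi_l$. Substitute this into \eqref{window} with $t=T-N$, and use \eqref{charge} and Jensen's inequality:
\[
c_0\sqrt N\le\frac{2\hat J}{r}+2M\sum_{l=1}^N\phi_l+L\sqrt N\Big(\frac{\hat J}{\mu N}\Big)^{1/q}.
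\]
Hence $\frac1N\sum_{l\le N}\phi_l\ge c/\sqrt N$ whenever $N_*\le N\le T$, where $N_*=C(1+\hat J)^2$ with $C$ large enough.

Let $q'=q/(q-1)$. Hardy's inequality \cite[Theorem 326]{HLP} states that $\sum_N(\frac1N\sum_{l\le N}\phi_l)^{q'}\le q^{q'}\sum_l\phi_l^{q'}$ for nonnegative sequences. By Jensen's inequality and \eqref{charge}, $\sum_{l\le T}\phi_l^{q'}\le\hat J/\mu$. Since $q'>1$, we obtain
\[
\sum_{N=1}^TN^{-q'/2}\le2\sqrt{N_*}+C\hat J\le C(1+\hat J).
\]
The left side is at least $c\,\Gamma_q(T)$, which tends to infinity. This proves the theorem.\hfill$\square$

\medskip
\noindent\emph{D. Proof of Theorem 3}

(i) \emph{Arbitrary sequences.} Fix $y\in\mathcal{X}_T$ and an epoch, truncated at $T$, with $\nu$ restarts. Let $R_j$ and $Q_j$ be the sums of $\ip{\nabla f_t(x_t)}{x_t-y}$ and of $h_t$ over run $j$. By \eqref{pen} and \eqref{run},
\[
2^{-j}R_j+Q_j\le C_0\sqrt H.
\]
By Lemma~2, $\hat Q$ differs from the sum of $h_t$ over the current run by at most $2\Delta$, and it increases by at most $\Delta$ per iteration. Since $3\Delta\le C_0$,
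\begin{align}
Q_j\le10C_0\sqrt H\quad(j\le\nu),\qquad Q_j\ge8C_0\sqrt H\quad(j<\nu).\label{Q}
\end{align}
So $R_j\le-7\cdot2^jC_0\sqrt H$ for $j<\nu$, and $R_\nu\le2^\nu C_0\sqrt H$. Summing gives
\begin{align}
\sum_{j=0}^\nu R_j\le(7-6\cdot2^\nu)C_0\sqrt H.\label{neg}
\end{align}
Since $R_j\ge-G_1DH$, we also have $\nu=\mathcal{O}(\log(2H))$. Summing \eqref{Q} and \eqref{neg} over runs and over the epochs with $H\le T$, and using \eqref{pen}, proves \eqref{ub1}.

(ii) \emph{Restarts under Assumptions 5 and 6.} Consider a full epoch. By \eqref{growth}, \eqref{pen} and $\lambda\ge2n\Lambda$, in run $j$ we have
\begin{align}
\E[\ip{\omega_t}{x_t-x^*}\mid\mathcal{F}_{t-1}]\ge2^{-j}\mu\|x_t-x^*\|^q+h_t/2.\label{drift}
\end{align}
The event that $t$ belongs to run $j$ is in $\mathcal{F}_{t-1}$. So \eqref{drift} and \eqref{run} give
\[
\E[Q_j\mid\mathcal{F}_{H-1}]\le2C_0\sqrt H\,\Prob(\nu\ge j\mid\mathcal{F}_{H-1}),
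\]
where $Q_j=0$ for a run that does not occur. For $j=0$, Markov's inequality and \eqref{Q} bound the probability of a restart. Summing over $j\ge1$ and using \eqref{Q} gives $\E\sum_{j\ge1}Q_j\le2C_0\sqrt H\,\E\nu\le\frac14\E\sum_{j\ge0}Q_j$. Thus
\begin{align}
\Prob(\nu\ge1\mid\mathcal{F}_{H-1})\le\frac14,\qquad\E\sum_{j\ge0}Q_j\le\frac43\E Q_0.\label{rare}
\end{align}

(iii) \emph{Distance to $x^*$.} Let $\epsilon=1/100$ and $C_1=12\Delta^3$. Choose $A\ge\max\{1,D,(\Delta/\epsilon)^2,2C_1/\epsilon\}$ so large that
\begin{align}
\mu A^{q-1/2}\rho^q\ge C_1\sqrt{1+\rho}+2A,\quad\forall\rho\ge\epsilon.\label{A}
\end{align}
This is possible because $q\ge2$. Put $b=AH^{-1/(2q-1)}$, so that $b\le A\le Hb$. We prove by induction over the epochs that the anchor satisfies
\begin{align}
\E\|a-x^*\|^{3/2}\le b^{3/2}.\label{ind}
\end{align}
For $H=1$ this holds because $A\ge D$.

Assume \eqref{ind}. Let $\tilde x_H=a,\tilde x_{H+1},\dots,\tilde x_{2H}$ be the iterates that Algorithm~1 would produce on the same losses if restarts were disabled in this epoch. This auxiliary process agrees with the actual one until the first restart. It satisfies Lemma~4 and \eqref{drift} with $j=0$ and with its own tracker error in $V_t$. Define
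\[
d_t=\|\tilde x_t-x^*\|,\qquad\rho_t=\frac{(\E d_t^{3/2})^{2/3}}{b},\qquad w_t=\frac{\E V_t(x^*,\tilde x_t)}{\sqrt H\,b^{3/2}}.
\]
Both $\|\tilde x_t-a\|$ and $\|x^*-a\|$ are at most $d_t+d_H$, whose $L^{3/2}$ norm is at most $(1+\rho_t)b$. By H\"older's inequality, with $0/0=0$,
\[
\E d_t^{3/2}\le\Big(\E\frac{d_t^2}{\sqrt{d_t+d_H}}\Big)^{3/4}\big(\E(d_t+d_H)^{3/2}\big)^{1/4}.
\]
Together with \eqref{breg} and $\Delta/\sqrt{Hb}\le\epsilon$, this gives
\begin{align}
\frac{\rho_t^2}{4\sqrt{1+\rho_t}}-\epsilon\rho_t\le w_t\le\rho_t^{3/2}+\epsilon\rho_t.\label{sand}
\end{align}
Next take expectations in \eqref{step} with $y=x^*$. Using \eqref{drift}, $\E d_t^q\ge(b\rho_t)^q$, $Hb\ge1$ and $\sqrt H\,b^{q-1/2}=A^{q-1/2}$, we get
\[
w_{t+1}\le w_t+\frac{C_1\sqrt{1+\rho_t}-\mu A^{q-1/2}\rho_t^q}{Hb}.
\]
If $\rho_t\ge\epsilon$, then \eqref{A} and $b\le A$ give $w_{t+1}\le w_t-2/H$. If $\rho_t<\epsilon$, then \eqref{sand} gives $w_{t+1}\le\epsilon^{3/2}+\epsilon^2+2C_1/A\le2\epsilon$. Since $\rho_H\le1$, we have $w_H\le2$, and therefore
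\[
w_t\le\max\{2-2(t-H)/H,\ 2\epsilon\},\quad H\le t\le2H.
\]
The left side of \eqref{sand} exceeds $2$ when $\rho_t\ge5$, and exceeds $2\epsilon$ when $\rho_t\ge1/2$. Hence
\begin{align}
\rho_t\le5\quad(H\le t\le2H),\qquad\rho_{2H}\le1/2.\label{rho}
\end{align}
The next anchor $a^+$ is $\tilde x_{2H}$ if $\nu=0$, and is $a$ otherwise. As $a$ is $\mathcal{F}_{H-1}$-measurable, \eqref{rare} and \eqref{rho} give
\[
\E\|a^+-x^*\|^{3/2}\le\big(2^{-3/2}+\tfrac14\big)b^{3/2}\le(2^{-1/3}b)^{3/2}\le\big(A(2H)^{-1/(2q-1)}\big)^{3/2}.
\]
This completes the induction.

(iv) \emph{The two metrics.} Let $\Phi(t_1)\ge0$ be the middle expression in \eqref{run} for the auxiliary process, with $t_0=H$. It does not depend on $y$. By \eqref{rho}, $\E\sqrt{\|\tilde x_t-a\|}\le\sqrt{6b}$. So for every $H\le t_1<2H$,
\[
\E\Phi(t_1)=\mathcal{O}(\sqrt{Hb})=\mathcal{O}(H^{\gamma_q}).
\]
Take $t_1=\min\{T,2H-1\}$. If no restart occurs up to $t_1$, the regret of the truncated epoch is at most $\Phi(t_1)$, by \eqref{pen} and \eqref{run}. Otherwise it is negative, by \eqref{neg}. Both statements hold for all $y\in\mathcal{X}_T$ at once. The epoch therefore contributes $\mathcal{O}(H^{\gamma_q})$ to $\E[\Reg(T)]$.

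For the violation, $Q_0$ is at most the sum of $h_t$ along the auxiliary process. By \eqref{drift} and \eqref{run}, that sum has expectation at most $2\E\Phi(2H-1)$. By \eqref{rare} and \eqref{pen}, the epoch contributes $\mathcal{O}(H^{\gamma_q})$ to $\E[\CCV(T)]$. Summing over the epochs proves \eqref{ub2}.\hfill$\square$

\medskip
\noindent\emph{E. Proof of Theorem 4}

We first treat any schedule such that, for a constant $C_2$,
\begin{align}
N_1=1,\qquad N_l\le C_2(1+\kappa)^{|k-l|}N_k,\quad\forall k,l.\label{slow}
\end{align}
For such a schedule and $\alpha=\pm1/2$, a nonnegative sequence with $w_1\le C$ and $w_{k+1}\le(1-\kappa)w_k+CN_k^\alpha$ satisfies $w_k=\mathcal{O}(N_k^\alpha)$. To see this, unroll the recursion and use $N_l^\alpha\le\sqrt{C_2}(1+\kappa)^{(k-l)/2}N_k^\alpha$ for $l\le k$, together with $(1-\kappa)\sqrt{1+\kappa}<1$.

Write $|X|_4=(\E\|X\|^4)^{1/4}$. Let $\hat s_k=N_kF(a_k)+\xi_k$ and $\hat s_k'=N_kF(a_k')+\xi_k'$. Given the history before block $k$, each of $\xi_k$ and $\xi_k'$ is a sum of $N_k$ independent, centered, bounded vectors plus a bounded rounding error. So $|\xi_k|_4+|\xi_k'|_4=\mathcal{O}(\sqrt{N_k})$. With $\delta_k=\|a_k-x^*\|^{q-1}$, Lemma~5 and Assumption~8 give
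\begin{align*}
\delta_{k+1}&\le(1-\kappa)\delta_k+C\|\xi_k\|/N_k,\\
\|\tilde Y_{k+1}\|&\le(1-\kappa)\|Y_k\|+CN_k\delta_k+\|\xi_k\|+\|\xi_k'\|.
\end{align*}
The first recursion yields $|\delta_k|_4=\mathcal{O}(N_k^{-1/2})$. Since $\|Y_k\|\le\|\tilde Y_k\|$, where $\tilde Y_1=\mathbf{0}$, the second then yields $|\tilde Y_k|_4=\mathcal{O}(\sqrt{N_k})$. Also, $\|a_k'-x^*\|^{q-1}\le C(\delta_k+\|Y_k\|/N_k)$. Thus $d_t=\|x_t-x^*\|$ satisfies
\begin{align}
\E d_t^{4(q-1)}=\mathcal{O}(N_k^{-2})\quad\text{for all $t$ in block $k$}.\label{mom}
\end{align}

Let $T$ lie in block $k$. Let $\mathcal{I}$ be the deterministic set consisting of the exchange iterations of the earlier blocks and the iterations of block $k$ up to $T$. Then
\[
\sum_{t=1}^T\nabla f_t(x_t)=Y_k+\sum_{l=2}^k(\tilde Y_l-Y_l)+\sum_{t\in\mathcal{I}}\nabla f_t(x_t)+\varrho,
\]
where the total rounding error satisfies $\|\varrho\|\le k\sqrt p$. The projections remove little, since
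\[
\E\|\tilde Y_l-Y_l\|\le\frac{\beta\,\E\|\tilde Y_l\|^2}{r^{q-1}N_l}=\mathcal{O}(1).
\]
By \eqref{slow}, $\ell(N_l)=\mathcal{O}(\min\{l,\sqrt{N_l}\})$, so $|\mathcal{I}|=\mathcal{O}(k^2+N_k)$. Separating conditional means from martingale differences and using \eqref{mom} gives
\[
\E\Big\|\sum_{t\in\mathcal{I}}\nabla f_t(x_t)\Big\|\le M\sum_{t\in\mathcal{I}}\E d_t^{q-1}+G_1\sqrt{|\mathcal{I}|}=\mathcal{O}(k+\sqrt{N_k}).
\]
Hence $\E\|\sum_{t\le T}\nabla f_t(x_t)\|=\mathcal{O}(k+\sqrt{N_k})$. Now split $x_t-y=(x_t-x^*)+(x^*-y)$ in \eqref{reg}. Block $l$ has $\mathcal{O}(N_l)$ iterations, so \eqref{mom} gives
\begin{align}
\E[\Reg(T)]\le M\sum_{t=1}^T\E d_t^q+D\,\E\Big\|\sum_{t=1}^T\nabla f_t(x_t)\Big\|=\mathcal{O}\Big(\sum_{l=1}^kN_l^{\frac{q-2}{2q-2}}+\sqrt{N_k}\Big).\label{gen1}
\end{align}
The violation at iteration $t$ is at most $\sqrt nG_2D$, and it vanishes unless $d_t>r$. By \eqref{mom} and Markov's inequality,
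\begin{align}
\E[\CCV(T)]=\mathcal{O}\Big(\sum_{l=1}^kN_l^{-1}\Big).\label{gen2}
\end{align}
Each agent broadcasts at most $\sum_{l\le k}\ell(N_l)$ bits.

(i) Schedule (S1) grows polynomially, so it satisfies \eqref{slow}. It has $k=\mathcal{O}(T^\theta)$ and $N_k=\mathcal{O}(T^{1-\theta})$. The condition $\theta\le1/(2q-1)$ is equivalent to
\[
\theta+(1-\theta)\frac{q-2}{2q-2}\le\frac{1-\theta}{2},
\]
so \eqref{gen1} is $\mathcal{O}(T^{(1-\theta)/2})$. Since $\theta\le1/3$, we have $N_l\ge l^2$, and \eqref{gen2} is bounded. The number of bits is $\mathcal{O}(T^\theta\log T)$. With messages of $\mathcal{O}(\log T)$ bits, each agent can forward all the strings of the current block that it knows. As in Lemma~2, an exchange then needs only $nB$ iterations, and the agents stay silent for the rest of the block. This gives $K(T)=\mathcal{O}(T^\theta)$.

(ii) It suffices to consider $T$ large enough that $h\ge2$ in (S2). We have $h=\mathcal{O}(\log T)$. By the maximality of $h$, the original list leaves fewer than $4b_{h+1}+2\ell(b_{h+1})=\mathcal{O}(b_h)$ iterations unused. So the $h$th entry grows by at most a constant factor, and \eqref{slow} holds with $C_2$ independent of $T$.

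Increasing $N$ by one increases $2N+\ell(N)$ by $\mathcal{O}(1)$. The enlarged list therefore leaves only $\mathcal{O}(1)$ iterations unused. Hence $T$ lies in a block with $k=2h+\mathcal{O}(1)$ and $N_k=1$. For $q=2$, \eqref{gen1} is $\mathcal{O}(k)=\mathcal{O}(\log T)$. For $q>2$, it is bounded by geometric sums of order $T^{(q-2)/(2q-2)}$. The sum in \eqref{gen2} is bounded in the same way by a constant. Finally, $\sum_{l\le k}\ell(N_l)=\mathcal{O}(\log^2T)$.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{Yan} F.~Yan, S.~Sundaram, S.~V.~N. Vishwanathan, and Y.~Qi, ``Distributed autonomous online learning: Regrets and intrinsic privacy-preserving properties,'' \emph{IEEE Trans. Knowl. Data Eng.}, vol.~25, 2013.
\bibitem{Tu} Z.~Tu \emph{et al.}, ``Distributed online convex optimization with compressed communication,'' in \emph{NeurIPS}, 2022.
\bibitem{Yang1} S.~Yang, W.~Yang, W.~Jiang, and L.~Zhang, ``Distributed online convex optimization with efficient communication: Improved algorithm and lower bounds,'' arXiv:2601.04907, 2026.
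\bibitem{Yang2} S.~Yang, W.~Yang, W.~Jiang, Y.~Wan, and L.~Zhang, ``Optimal regret for communication-efficient decentralized online learning,'' arXiv:2610.38334, 2026.
\bibitem{Yi} X.~Yi \emph{et al.}, ``Distributed online convex optimization with adversarial constraints: Reduced cumulative constraint violation bounds under Slater's condition,'' arXiv preprint, 2023.
\bibitem{Sinha} A.~Sinha and R.~Vaze, ``Optimal algorithms for online convex optimization with adversarial constraints,'' in \emph{NeurIPS}, 2024.
\bibitem{Lu} K.~Lu and L.~Wang, ``Online distributed optimization with nonconvex objective functions: Sublinearity of first-order optimality condition-based regret,'' \emph{IEEE Trans. Autom. Control}, vol.~67, 2022.
\bibitem{Zhang} K.~Zhang, L.~Xu, X.~Yi, M.~Cao, K.~H. Johansson, T.~Chai, and T.~Yang, ``Distributed constrained online nonconvex optimization with compressed communication,'' arXiv:2503.22410, 2025.
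\bibitem{CBL} N.~Cesa-Bianchi and G.~Lugosi, \emph{Prediction, Learning, and Games}. Cambridge Univ. Press, 2006.
\bibitem{Harvey} N.~J.~A. Harvey, C.~Liaw, E.~Perkins, and S.~Randhawa, ``Optimal anytime regret for two experts,'' in \emph{FOCS}, 2020.
\bibitem{Kornowski} G.~Kornowski and O.~Shamir, ``Gradient descent's last iterate is often (slightly) suboptimal,'' arXiv:2604.13870, 2026.
\bibitem{AJT} A.~N. Angelopoulos, M.~I. Jordan, and R.~J. Tibshirani, ``Gradient equilibrium in online learning: Theory and applications,'' arXiv:2501.08330, 2025.
\bibitem{Bather} J.~Bather and H.~Chernoff, ``Sequential decisions in the control of a spaceship,'' in \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, 1967.
\bibitem{Astrom} K.~J. {\AA}str\"om and B.~Bernhardsson, ``Comparison of Riemann and Lebesgue sampling for first order stochastic systems,'' in \emph{IEEE CDC}, 2002.
\bibitem{Karimi} H.~Karimi, J.~Nutini, and M.~Schmidt, ``Linear convergence of gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz condition,'' in \emph{ECML PKDD}, 2016.
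\bibitem{Minty} I.~Anagnostides, G.~Farina, T.~Sandholm, and B.~H. Zhang, ``A polynomial-time algorithm for variational inequalities under the Minty condition,'' arXiv preprint, 2025.
\bibitem{Seide} F.~Seide, H.~Fu, J.~Droppo, G.~Li, and D.~Yu, ``1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs,'' in \emph{Interspeech}, 2014.
\bibitem{Beck} A.~Beck and M.~Teboulle, ``Mirror descent and nonlinear projected subgradient methods for convex optimization,'' \emph{Oper. Res. Lett.}, vol.~31, 2003.
\bibitem{DoG} M.~Ivgi, O.~Hinder, and Y.~Carmon, ``DoG is SGD's best friend: A parameter-free dynamic step size schedule,'' in \emph{ICML}, 2023.
\bibitem{JN} A.~Juditsky and Y.~Nesterov, ``Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization,'' \emph{Stoch. Syst.}, vol.~4, 2014.
\bibitem{Maddison} C.~J. Maddison, D.~Paulin, Y.~W. Teh, and A.~Doucet, ``Dual space preconditioning for gradient descent,'' \emph{SIAM J. Optim.}, vol.~31, 2021.
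\bibitem{Jasin} S.~Jasin, ``Reoptimization and self-adjusting price control for network revenue management,'' \emph{Oper. Res.}, vol.~62, 2014.
\bibitem{HLP} G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya, \emph{Inequalities}, 2nd~ed. Cambridge Univ. Press, 1952.
\end{thebibliography}
\end{document}
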